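# Controlling the error for the Monge-Ampère equation using the least-squares loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dirichlet problem for the Monge-Ampère equation can be solved numerically by training an input convex neural network on the mean-square residuals of the equation and the boundary condition. In this paper we show that a vanishing loss forces convergence to the solution if and only if the domain is a polytope. For every convex domain we determine all limits of minimizing sequences. On polytopes we prove that the mean error is bounded linearly by the residuals when the solution is smooth and uniformly convex, and we find the sharp exponents for Lipschitz solutions. We also show that one additional mean-square term makes the method convergent on every convex domain, with random collocation points and no bounds on the weights.

## 1. Introduction

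The Dirichlet problem
$$\det D^2u=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega,\tag{1.1}$$
for a convex function $u$ on a bounded open convex set $\Omega\subset\mathbb R^n$, $n\ge2$, is the model for the fully nonlinear equations of surface theory, optics and optimal transport. Nyström and Vestberg [NV] proposed to solve it by taking an input convex neural network $v$ as ansatz and minimizing a sampled version of
$$\mathcal E(v)=\frac1{|\Omega|}\int_\Omega|\det D^2v-f|^2\,dx+\frac{\lambda}{\sigma(\partial\Omega)}\int_{\partial\Omega}|v-g|^2\,d\sigma .\tag{1.2}$$
Here $\lambda>0$ and $\sigma$ is surface measure. Since the ansatz is convex, the loss can vanish only at $u$. However, the error estimate in [NV] involves the maximum norms of the two residuals, and these are not the quantities being minimized.

In this paper we ask whether $\mathcal E(v_k)\to0$ implies that $v_k\to u$ in $\Omega$. The answer does not depend on $f$, $g$ or $\lambda$: *the implication holds if and only if $\Omega$ is a polytope.* On any other convex domain there are networks whose loss tends to zero while they tend to $-\infty$ at every interior point. Theorem 4.4 also identifies all finite limits. On a strictly convex domain these are exactly the convex solutions of $\det D^2w=f$ with $w\le u$, so the boundary term enforces only an inequality.

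On a polytope the equation behaves much like a linear one. If $u$ is $C^{1,1}$ and uniformly convex, we prove in Theorem 5.2 that
$$\int_\Omega|v-u|\,dx\le C\int_{\partial\Omega}|v-g|\,d\sigma+C\int_\Omega|\det D^2v-f|\operatorname{dist}(x,\partial\Omega)\,dx\tag{1.3}$$
for every smooth convex $v$. No smallness and no bound on the derivatives of $v$ is required. In particular, the average absolute error, which is the quantity tabulated in [NV], is at most $C\sqrt{\mathcal E(v)}$.

In computations the integrals are replaced by sums, and this causes a second failure which occurs even on a square. Both failures push the network downwards, and they have a common remedy. In Theorem 6.1 we add to the loss a small multiple of the mean square of $v-\max g$, and prove convergence on every convex domain.

Section 2 contains preliminaries and a discussion of earlier work. In Section 3 we illustrate the two failures by explicit examples. In Section 4 we determine the limits of minimizing sequences, in Section 5 we estimate the error on polytopes, and in Section 6 we treat the modified loss. We end with a summary. The appendices contain the proofs of three auxiliary results.

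## 2. Preliminaries: Alexandrov solutions, input convex networks

Throughout, $0\le f\in L^2(\Omega)$, and $g$ is the restriction to $\partial\Omega$ of a convex function in $C(\bar\Omega)$. We write $R=\operatorname{diam}\Omega$, $d(x)=\operatorname{dist}(x,\partial\Omega)$ and $\Omega_r=\{x\in\Omega:d(x)\ge r\}$. Constants $c,C$ may depend on the domain and the data, but never on the approximating function.

### 2.1. The Monge-Ampère equation

The Monge-Ampère measure of a convex function is $Mv(E)=|\partial v(E)|$. We denote its density by $f_v$ when it has one. Parts (i)–(iv) of the following theorem are in [F, Chapter 2], and (v) is proved in [Ha].

**Theorem 2.1.** *Let $v,w$ be convex on $\Omega$.*

(i) *If $U\Subset\Omega$ is open, $v\le w$ on $\partial U$ and $Mv\ge Mw$ in $U$, then $v\le w$ in $U$.*

(ii) *$M(v+w)\ge Mv+Mw$.*

(iii) *If $v\in C(\bar\Omega)$ and $v\ge0$ on $\partial\Omega$, then $v(x)\ge-C\,(d(x)Mv(\Omega))^{1/n}$.*

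(iv) *If convex functions $v_k$ tend to $v$ locally uniformly, then $Mv_k\to Mv$ weakly in $\Omega$.*

(v) *Given a finite nonnegative measure $\mu$ and a convex $\psi\in C(\bar\Omega)$, there is a unique convex $z\in C(\bar\Omega)$ with $Mz=\mu$ and $z=\psi$ on $\partial\Omega$.*

We let $u$ be the solution of (1.1) given by (v), and $\omega$ its modulus of continuity. The loss (1.2) makes sense on the class $\mathcal C$ of convex $v\in C(\bar\Omega)$ whose Monge-Ampère measure has a density in $L^2(\Omega)$.

A bounded convex function $w$ on $\Omega$ is always extended to $\partial\Omega$ by $w(y)=\liminf_{x\to y}w(x)$. The extension is continuous along segments and is the supremum of its affine minorants [Ro, §§7, 12]. If convex functions $v_k\in C(\bar\Omega)$ tend to $w$ locally uniformly in $\Omega$, and $y_k\to y$ in $\bar\Omega$, then
$$w(y)\le\liminf v_k(y_k).\tag{2.1}$$
To see this, fix $x\in\Omega$ and let first $k\to\infty$ and then $t\uparrow1$ in $v_k(ty_k+(1-t)x)\le tv_k(y_k)+(1-t)v_k(x)$.

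We need two variants of standard comparison results, both proved in Appendix A.

**Lemma 2.2.** *Let $v,w$ be convex on $\Omega$ with densities $f_v,f_w\in L^1(\Omega)$. Let $U\subset\Omega$ be open, and suppose that $\limsup_{U\ni x\to y}(v-w)(x)\le h$ for all $y\in\partial U$. Then $v-w\le h+C\|(f_w-f_v)_+\|_{L^1(\Omega)}^{1/n}$ in $U$.*

**Lemma 2.3.** *Two bounded convex solutions of $Mw=f\,dx$ whose extensions agree at every point of $\partial\Omega$ are equal.*

### 2.2. Earlier work on error control

The stability result [NV, Proposition 6.1] uses both residuals in $L^\infty$, as does the recent certification method of Vázquez, Lu and Nowicki [VLN]. Gallistl and Tran [GT] obtain guaranteed error bounds with an integral norm of the interior residual and the maximum norm on the boundary. Sharper dependence on the right-hand side for nondegenerate solutions is proved in [JTX, CGLWZ]. Esteve-Yagüe, Tsai and Osher [ETO] ask in general when least-squares minimization solves a differential equation. For the Monge-Ampère equation they show that smooth uniformly convex critical points are solutions. Convergence under random collocation is obtained in [MFDL] under a compactness assumption, which we do not make.

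Some of our ingredients have known counterparts. Jensen and Smears [JS] showed that comparison can fail for this equation when the Dirichlet condition is understood in the viscosity sense. Solutions with lower semicontinuous boundary values, and comparison principles for them, appear in [BSS]. For the Laplacian, (1.3) is the classical $L^1$ estimate of Brezis, see [MV], and Lemma 5.1 adapts its proof. Selecting the solution as the largest subsolution is Perron's idea, and [Li] gives a variational form of it.

To our knowledge, the characterization of polytopes, the description of the limits, the estimate (1.3) and the convergence theorem for unconstrained networks are new.

### 2.3. Networks and loss functions

As in [AXK, NV], an input convex network has the form
$$z_1=S(L_0x+b_0),\qquad z_{j+1}=S(W_jz_j+L_jx+b_j),\qquad v(x)=W_kz_k+L_kx+b_k,$$
where $S(t)=\log(1+e^t)$ acts componentwise and the matrices $W_j$ have nonnegative entries. Let $\mathcal I_k$ be the set of networks with $k$ hidden layers of $k$ nodes each. Setting weights to zero shows that $\mathcal I_k$ contains all smaller architectures. We put $\mathcal I=\bigcup_k\mathcal I_k$.

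A *minimizing sequence* is a sequence $v_k\in\mathcal I$ with $\mathcal E(v_k)\to0$. The next result, proved in Appendix B, shows that such sequences exist and allows us to construct them in $\mathcal C$.

**Proposition 2.4.** *For every $w\in\mathcal C$ there are $v_k\in\mathcal I$ such that $v_k\to w$ uniformly on $\bar\Omega$ and $\det D^2v_k\to f_w$ in $L^2(\Omega)$.*

Given collocation points $x_j\in\Omega$ and $y_j\in\partial\Omega$, the sampled loss is
$$E(v)=\frac1N\sum_{j=1}^N|\det D^2v(x_j)-f(x_j)|^2+\frac\lambda K\sum_{j=1}^K|v(y_j)-g(y_j)|^2.\tag{2.2}$$
Up to normalization this is the loss used in [NV].

## 3. Two examples

In both examples $f=0$ and $g=0$, so that $u=0$.

### 3.1. The ball. Loss of the boundary values

On the unit ball consider
$$w(x)=\frac{|x|^2-1}{2(1-x_1)}=\frac{|x-e_1|^2}{2(1-x_1)}-1.\tag{3.1}$$
The second expression shows that $w$ is convex, and affine along rays from $e_1$. Hence $\det D^2w=0$.

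For $t<1$ the function $w_t(x)=w(tx)$ is smooth on the closed ball and takes values in $[-1,0]$. As $t\uparrow1$ it tends to $0$ at every boundary point except $e_1$. Thus $\mathcal E(w_t)\to0$, while $w_t(0)=-1/2$.

### 3.2. The cube. Mass between the collocation points

On $(-1,1)^n$ consider
$$v_\tau(x)=\tau\log\sum_{i=1}^n\big(e^{x_i/\tau}+e^{-x_i/\tau}\big)-1.$$
By (B.1) this is a network with $2n-1$ hidden nodes, and for $n=2$ it belongs to the architecture used in [NV].

On the boundary, $0\le v_\tau\le\tau\log(2n)$. Moreover, $D^2v_\tau(x)\to0$ as $\tau\to0$ whenever exactly one of the numbers $\pm x_i$ is largest. So for almost every choice of collocation points, however many, $E(v_\tau)\to0$ while $v_\tau(0)\to-1$. The Monge-Ampère measure concentrates at the origin, where the sample does not see it.

## 4. Limits of minimizing sequences

We first show that on every convex domain the loss controls the error from above.

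**Lemma 4.1.** *Let $\nu$ be a finite measure on $\partial\Omega$ such that $\nu(B(y,r))\ge m>0$ for all $y\in\partial\Omega$. Then every $v\in\mathcal C$ satisfies*
$$v-u\le2\omega(r)+m^{-1/2}\|v-g\|_{L^2(\nu)}+C\|(f-f_v)_+\|_{L^1(\Omega)}^{1/n}\quad\text{in }\Omega_r.$$

*Proof.* Put $h=m^{-1/2}\|v-g\|_{L^2(\nu)}$. Each ball $B(y,r)$ with $y\in\partial\Omega$ contains a boundary point at which $v\le g+h$. By compactness, finitely many balls $B(y_i,r)$ centered at such points cover $\partial\Omega$. Take a subordinate partition of unity $\{\chi_i\}$ and define
$$\Phi:\partial\Omega\to\bar\Omega,\qquad\Phi(y)=\sum_i\chi_i(y)y_i.$$
Then $|\Phi(y)-y|<r$, and by convexity
$$v(\Phi(y))\le\sum_i\chi_i(y)\,u(y_i)+h\le u(\Phi(y))+2\omega(r)+h.$$

Let $x\in\Omega_r$. The linear homotopy from the identity to $\Phi$ avoids $x$, so $\Phi$ has winding number $1$ about $x$. About points outside $\bar\Omega$ it has winding number $0$. The component $U$ of $\mathbb R^n\setminus\Phi(\partial\Omega)$ containing $x$ therefore lies in $\Omega$. Since $\partial U\subset\Phi(\partial\Omega)$, Lemma 2.2 applied on $U$ gives the claim. ∎

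Since $\partial\Omega$ is Lipschitz, the lemma applies with $\nu=\sigma$ and $m=cr^{n-1}$ for $r\le R$. Letting first $k\to\infty$ and then $r\to0$, we see that every minimizing sequence satisfies
$$\limsup_{k\to\infty}\max_Q(v_k-u)\le0\quad\text{for every compact }Q\subset\Omega.\tag{4.1}$$

Control from below comes from flat pieces of the boundary. A *facet* is an $(n-1)$-dimensional intersection of $\bar\Omega$ with a supporting hyperplane. We write
$$\omega_2(r)=\sup_{|y-y'|\le r}\Big(u(y)+u(y')-2u\big(\tfrac{y+y'}2\big)\Big)\le2\omega(r).$$

**Lemma 4.2.** *Let $F$ be a facet, $y_0\in F$ and $0<r\le R$. Then every $v\in\mathcal C$ satisfies*
$$(g-v)(y_0)\le\omega_2(r)+\frac{(1+2^n)R^{n-1}}{\sigma(F)\,r^{n-1}}\int_{F\cap B(y_0,r)}|v-g|\,d\sigma .$$

*Proof.* Let $e=v-g$, and let $y$ belong to $F_r=y_0+\frac rR(F-y_0)$. Both $y$ and $y'=(y+y_0)/2$ lie in $F$, within distance $r$ of $y_0$. The inequality $2v(y')\le v(y)+v(y_0)$ gives
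$$-e(y_0)\le\omega_2(r)+|e(y)|+2|e(y')|.$$
Now average over $y\in F_r$, using $\sigma(F_r)=(r/R)^{n-1}\sigma(F)$. ∎

Consequently every minimizing sequence satisfies
$$\limsup_{k\to\infty}\max_F(g-v_k)\le0\quad\text{for every facet }F.\tag{4.2}$$

Let $\Sigma$ be the set of points of $\partial\Omega$ that have no neighborhood in $\partial\Omega$ covered by finitely many facets. By compactness, $\Sigma$ is empty exactly when $\Omega$ is a polytope. If $\Omega$ is strictly convex, then $\Sigma=\partial\Omega$. For the asymmetric domain in [NV, Section 4.6], $\Sigma$ is the closed circular arc.

The next lemma shows that near $\Sigma$ the boundary values can be lowered at almost no cost.

**Lemma 4.3.** *Let $p_1,\dots,p_m\in\Sigma$, $a_1,\dots,a_m\in\mathbb R$ and $\varepsilon>0$. There are $q_j\in\partial\Omega\cap B(p_j,\varepsilon)$ and $v\in\mathcal C$ such that*
$$f_v=f,\qquad v\le u,\qquad\mathcal E(v)<\varepsilon,\qquad v(q_j)\le a_j.$$
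*Moreover, $v\ge\ell$ on $\partial\Omega$ for every affine $\ell$ with $|\nabla\ell|\le1/\varepsilon$ that satisfies*
$$\ell\le g\ \text{ on }\partial\Omega,\qquad\ell(q_j)\le a_j\ \text{ for all }j.\tag{4.3}$$

*Proof.* Call a boundary point $q$ regular if it has only one supporting hyperplane, and let $F(q)$ be the intersection of that hyperplane with $\bar\Omega$. Regular points are dense in $\partial\Omega$ [Sc, §2.2].

Let $\eta>0$. Only finitely many facets have area at least $\eta$. Their union is closed, and it does not cover $\partial\Omega\cap B(p_j,\varepsilon)$. Choose a regular point $q_j$ in the uncovered part. Then $\sigma(F(q_j))<\eta$.

Let $\psi_L$ be the supremum of all affine $\ell$ with $|\nabla\ell|\le L$ that satisfy (4.3). This function is convex and Lipschitz, and $\psi_L(q_j)\le a_j$. On $\partial\Omega$ we have $a\le\psi_L\le g$, where $a=\min\{a_1,\dots,a_m,\min g\}$.

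We claim that $\psi_L(y)\to g(y)$ as $L\to\infty$ for each $y\in\partial\Omega\setminus\bigcup_jF(q_j)$. Take a nonconstant affine $h$ with $h\le0$ on $\bar\Omega$ and $h(y)=0$. If $h(q_j)=0$, then $\{h=0\}$ is the supporting hyperplane at $q_j$, and $y\in F(q_j)$. Hence $h(q_j)<0$ for all $j$. It follows that for any affine minorant $\ell$ of $u$, the function $\ell+th$ satisfies (4.3) when $t$ is large. Its value at $y$ is $\ell(y)$, which proves the claim.

By bounded convergence,
$$\limsup_{L\to\infty}\int_{\partial\Omega}|\psi_L-g|^2d\sigma\le(\max g-a)^2m\eta .$$
Choose $\eta$ small and then $L\ge1/\varepsilon$ large, and let $v$ solve $Mv=f\,dx$ with boundary values $\psi_L$. Lemma 2.2 gives $v\le u$, and the other properties hold by construction. ∎

We can now answer the question posed in the introduction.

**Theorem 4.4.**

(1) *If $\Omega$ is a polytope, every minimizing sequence tends to $u$ locally uniformly in $\Omega$.*

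(2) *If $\Omega$ is not a polytope, some minimizing sequence tends to $-\infty$ locally uniformly in $\Omega$.*

(3) *A convex function $w:\Omega\to\mathbb R$ is the locally uniform limit of a minimizing sequence if and only if the following conditions hold:*

- (a) *$Mw=f\,dx$ and $w\le u$.*
- (b) *Every affine $\ell$ with $\ell\le g$ on $\partial\Omega$ and $\ell\le w$ on $\Sigma$ satisfies $\ell\le w$ on $\partial\Omega$.*

Condition (b) says that the boundary values of $w$ are obtained by lowering $g$ on $\Sigma$ and taking the convex envelope. If $\Omega$ has no facets, it holds automatically. In that case, for example, $u-c$ is a limit for every constant $c>0$.

*Proof.* (1) The boundary is a finite union of facets. By (4.2) and Lemma 2.2, $\limsup_k\max_{\bar\Omega}(u-v_k)\le0$. Combine this with (4.1).

(2) Apply Lemma 4.3 with a single point of $\Sigma$, $a_1=-k$ and $\varepsilon=1/k$. Any $x\in\Omega$ can be written as $tq_1+(1-t)y$ with $y\in\partial\Omega$ and $t\ge d(x)/R$. Thus
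$$v(x)\le\max|g|-k\,d(x)/R.$$
Proposition 2.4 replaces these functions by networks.

(3) *Necessity.* Let $v_k\to w$ be a minimizing sequence. Condition (a) follows from Theorem 2.1(iv) and (4.1).

Let $\ell$ be as in (b), and let $y_k$ maximize $\ell-v_k$ over $\partial\Omega$. Consider any subsequence along which $y_k\to y$. If $y\in\Sigma$, then (2.1) gives $\liminf v_k(y_k)\ge w(y)\ge\ell(y)$. If $y\notin\Sigma$, the points $y_k$ eventually lie in a fixed finite union of facets, and (4.2) gives $\liminf v_k(y_k)\ge g(y)\ge\ell(y)$.

Hence $v_k\ge\ell-o(1)$ uniformly on $\partial\Omega$. The masses $Mv_k(\Omega)$ are bounded, so Theorem 2.1(iii) yields $w\ge\ell-Cd^{1/n}$ in $\Omega$. This proves (b).

*Sufficiency.* By (a) and convexity, $w$ is bounded. Choose finitely many $p_j\in\Sigma$ such that the points $(p_j,w(p_j))$ are $\varepsilon$-dense in the graph of $w|_\Sigma$. Let $v_\varepsilon$ be given by Lemma 4.3 with $a_j=w(p_j)$.

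If $\ell$ is an affine minorant of $w$, then $\ell-\varepsilon|\nabla\ell|$ satisfies (4.3). So for small $\varepsilon$, Theorem 2.1(iii) gives
$$\ell-\varepsilon|\nabla\ell|-Cd^{1/n}\le v_\varepsilon\le u .$$
Along a sequence $\varepsilon\to0$ the functions $v_\varepsilon$ therefore converge locally uniformly to a convex $\tilde w\le u$. This limit satisfies $M\tilde w=f\,dx$, and $\tilde w\ge w$ on $\partial\Omega$.

On the other hand, the inequalities $v_\varepsilon(q_j)\le w(p_j)$, the choice of the $p_j$ and (2.1) give $\tilde w\le w$ on $\Sigma$. Thus (b) applies to every affine minorant of $\tilde w$, and $\tilde w\le w$ on $\partial\Omega$. By Lemma 2.3, $\tilde w=w$. Proposition 2.4 completes the proof. ∎

On smooth domains a gradient bound excludes the false limits. The exponent needed is below the exponent $n$ of the Sobolev embedding.

**Proposition 4.5.** *If $\partial\Omega$ is $C^2$, every minimizing sequence whose gradients are bounded in $L^{(n+1)/2}(\Omega)$ tends to $u$ locally uniformly. The exponent $(n+1)/2$ cannot be lowered.*

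*Proof.* By (4.1) and Lemma 2.2, it suffices to exclude that $v_k(y_k)\le g(y_k)-h$ along a subsequence, with $y_k\in\partial\Omega$ and $h>0$ fixed.

In coordinates centered at $y_k$, the boundary contains a graph $x_n=\gamma(\xi)$, $|\xi|<\rho$, with $0\le\gamma(\xi)\le C|\xi|^2$. We choose $\rho$, independently of $k$, so that $|g-g(y_k)|\le h/10$ on this graph. Then the set $Z_k$ of those $\xi$ for which $|v_k(\xi,\gamma(\xi))-g(y_k)|>h/5$ has measure tending to zero.

Suppose that $|\xi|<\rho/2$ and $\xi,2\xi\notin Z_k$. Then $v_k(\xi,\gamma(\xi))\ge g(y_k)-h/5$, while convexity gives $v_k(\xi,\gamma(2\xi)/2)\le g(y_k)-2h/5$. These two points are joined by a vertical segment in $\bar\Omega$ of length at most $C|\xi|^2$. By Hölder's inequality, the integral of $|\partial_nv_k|^{(n+1)/2}$ over the segment is at least $ch^{(n+1)/2}|\xi|^{1-n}$. Since $|\xi|^{1-n}$ is not integrable near $0\in\mathbb R^{n-1}$ and $|Z_k|\to0$, this contradicts the gradient bound.

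For sharpness, the function (3.1) satisfies $|\nabla w|\le2/(1-x_1)$, which is in $L^q$ of the ball for every $q<(n+1)/2$. Hence the gradients $\nabla w_t$ are bounded in $L^q$. Apply Proposition 2.4 to $w_t$ on a slightly larger ball. By convexity, the gradients of the approximating networks then converge uniformly on the unit ball. ∎

## 5. Estimating the error on polytopes

In this section $\Omega$ is a polytope.

### 5.1. Smooth solutions

We start with a linear estimate. For functions that are nonpositive on the boundary, its constant does not involve an upper bound for the coefficients. This is what allows us to treat arbitrary convex $v$.

**Lemma 5.1.** *Let $A\in L^\infty(\Omega)$ be a symmetric matrix field with divergence-free rows and $A\ge aI$, $a>0$. If $z\in C^{1,1}(\bar\Omega)$ and $\operatorname{tr}(AD^2z)\ge-H$ almost everywhere, with $H\ge0$, then*
$$\frac aR\int_\Omega z_+\,dx\le\int_\Omega H\,d(x)\,dx+\|A\|_\infty\int_{\partial\Omega}z_+\,d\sigma .$$

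*Proof.* For Lipschitz $\varphi$ vanishing on $\partial\Omega$, we test the divergence condition with $\varphi\nabla z$ and obtain
$$\int A\nabla z\cdot\nabla\varphi=-\int\varphi\operatorname{tr}(AD^2z).\tag{5.1}$$
Let $\phi=d-d^2/(2R)$. Since $d$ is concave and $|\nabla d|=1$ almost everywhere, $\phi$ is concave and $\Delta\phi\le-1/R$ in the sense of distributions. Also $0\le\phi\le d$ and $|\nabla\phi|\le1$.

Take $\varphi=\phi\min\{z_+/\eta,1\}$ in (5.1), discard the nonnegative term containing $A\nabla z\cdot\nabla z$, and let $\eta\to0$. This gives
$$\int A\nabla z_+\cdot\nabla\phi\le\int Hd.\tag{5.2}$$

Next let $\varphi\ge0$ have compact support, and use (5.1) with mollifications of $\phi$ in place of $z$. These are concave with Laplacian at most $-1/R$, so in the limit
$$\int A\nabla\phi\cdot\nabla\varphi\ge\frac aR\int\varphi .$$
Choose $\varphi=z_+\chi_s$ with $\chi_s=\min\{1,(d/s-1)_+\}$. The term containing $\nabla\chi_s$ is at most $\|A\|_\infty s^{-1}\int_{\{s<d<2s\}}z_+$, which tends to $\|A\|_\infty\int_{\partial\Omega}z_+$ as $s\to0$. Together with (5.2) this proves the lemma. ∎

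**Theorem 5.2.** *Suppose that $u\in C^{1,1}(\bar\Omega)$ and $aI\le D^2u\le bI$ with $a>0$. Then every $v\in\mathcal C$ satisfies*
$$\|v-u\|_{L^1(\Omega)}\le C\Big(\|v-g\|_{L^1(\partial\Omega)}+\int_\Omega|f_v-f|\,d(x)\,dx\Big),$$
*where $C$ depends only on $\Omega$, $a$ and $b$.*

*Proof.* By Proposition 2.4 we may assume that $v$ is smooth. Put $\delta=\|v-g\|_{L^1(\partial\Omega)}$. Recall that the cofactor matrix of the Hessian of a $C^{1,1}$ function has divergence-free rows.

*Step 1: the upper bound.* Let $A=\operatorname{cof}D^2u$. By the inequality of arithmetic and geometric means,
$$\operatorname{tr}(AD^2v)\ge nf^{1-1/n}f_v^{1/n}\ge n\min\{f,f_v\},$$
while $\operatorname{tr}(AD^2u)=nf$. Lemma 5.1 with $z=v-u$ and $H=n(f-f_v)_+$ gives the required bound for $\int(v-u)_+$.

*Step 2: a barrier.* For the lower bound we first modify $u$ so that it lies below $v$ on the boundary. Let $h=(g-v)_+$ on $\partial\Omega$, and assume for now that $h\le bR^2$. With a constant $\Lambda\ge b^{-1/2}$ to be fixed, put
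$$O=\bigcup_{h(y)>0}B\big(y,\Lambda\sqrt{h(y)}\big),\qquad t(x)=\operatorname{dist}(x,\mathbb R^n\setminus O).$$
The regularized distance [St, Chapter VI, Theorem 2] is a function $\tilde t\in C^\infty(O)$ with
$$c_nt\le\tilde t\le C_nt,\qquad|\nabla\tilde t|\le C_n,\qquad|D^2\tilde t|\le C_n/t.$$
Let $\zeta=\kappa\tilde t^2$ in $O$ and $\zeta=0$ elsewhere. Then $\zeta\in C^{1,1}(\mathbb R^n)$, and $D^2\zeta=0$ almost everywhere outside $O$.

Fix $\kappa=\kappa(n,a)$ so that $|D^2\zeta|\le a/2$, and then fix $\Lambda$ so that $\kappa c_n^2\Lambda^2\ge1$. Then $\zeta\ge h$ on $\partial\Omega$. Thus $\underline u=u-\zeta$ satisfies $D^2\underline u\ge\frac a2I$ in $\Omega$ and $\underline u\le v$ on $\partial\Omega$.

*Step 3: the size of the barrier.* By the Vitali covering lemma there are disjoint balls $B(y_i,\rho_i)$, with $\rho_i=\Lambda\sqrt{h(y_i)}$, such that the balls $B(y_i,5\rho_i)$ cover $O$. Each $y_i$ lies in one of the finitely many facets. Apply Lemma 4.2 with $r=\sqrt{h(y_i)/b}\le\min\{\rho_i,R\}$. Since $\omega_2(r)\le br^2/4=h(y_i)/4$, we get
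$$\rho_i^{n+1}\le C\int_{\partial\Omega\cap B(y_i,\rho_i)}|v-g|\,d\sigma .$$
Summing over the disjoint balls gives
$$\int_{O\cap\Omega}d(x)\,dx\le C\sum_i\rho_i^{n+1}\le C\delta.\tag{5.3}$$

To estimate $\zeta$ itself, let $x\in O\cap\Omega$. There is a point $x'$ with $|x'-x|\le t(x)/2$ and $\operatorname{dist}(x',\partial\Omega)\ge t(x)/4$. Indeed, if $x$ itself does not qualify, move a distance $t(x)/2$ from $x$ through a nearest boundary point. Since $x'\in O$, it lies in some $B(y_i,5\rho_i)$. Hence $t(x)\le20\rho_i$ and $|x-y_i|\le15\rho_i$. The radii are bounded, so
$$\int_\Omega\zeta\,dx\le C\sum_i\rho_i^{n+2}\le C\delta.\tag{5.4}$$

If instead $\max h>bR^2$, Lemma 4.2 with $r=R$ gives $\max h\le C\delta$. In this case we take $\zeta\equiv\max h$ and $O=\emptyset$. Then $\underline u=u-\zeta$ has the properties in Step 2, and (5.3) and (5.4) hold.

*Step 4: the lower bound.* Let
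$$A=\int_0^1\operatorname{cof}\big(sD^2\underline u+(1-s)D^2v\big)\,ds .$$
Since $v$ is convex, $A\ge\frac1n(a/2)^{n-1}I$. Moreover,
$$\operatorname{tr}\big(AD^2(\underline u-v)\big)=\det D^2\underline u-f_v\ge-(f_v-f)_+-b^n\mathbf 1_O .$$
Apply Lemma 5.1 to $z=\underline u-v$, for which the boundary term vanishes. By (5.3) and (5.4),
$$\int_\Omega(u-v)_+\le\int_\Omega\zeta+\int_\Omega z_+\le C\delta+C\int_\Omega(f_v-f)_+\,d(x)\,dx .\qquad∎$$

The theorem covers the exponential examples on the square and the cubes in [NV, Sections 4.2 and 4.7]. Adding constants to $u$ shows that the linear rate is optimal. By Theorem 4.4(2), no such estimate holds on any convex domain that is not a polytope.

### 5.2. Nonsmooth solutions

**Theorem 5.3.** *For every $v\in\mathcal C$ and $0<r\le R$,*
$$\sup_{\Omega_r}|v-u|\le2\omega(r)+Cr^{\frac{1-n}2}\|v-g\|_{L^2(\partial\Omega)}+C\|f_v-f\|_{L^1(\Omega)}^{1/n}.$$
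*In particular, if $u$ is Lipschitz, $Q\subset\Omega$ is compact and $\|v-g\|_{L^2(\partial\Omega)}$ is small enough, then*
$$\max_Q|v-u|\le C\Big(\|v-g\|_{L^2(\partial\Omega)}^{2/(n+1)}+\|f_v-f\|_{L^1(\Omega)}^{1/n}\Big).$$
*On every polytope, both exponents are optimal in the class of Lipschitz solutions.*

*Proof.* Lemma 4.1 bounds $v-u$. Lemma 4.2 and the Cauchy-Schwarz inequality bound $g-v$ on $\partial\Omega$, and Lemma 2.2 then bounds $u-v$. For the second estimate take $r=\|v-g\|_{L^2(\partial\Omega)}^{2/(n+1)}$, or let $r\to0$ if this norm vanishes.

The exponent $1/n$ is attained by $u=0$ and $v=sz$, $s\downarrow0$, where $Mz=dx$ and $z=0$ on $\partial\Omega$.

For the other exponent assume that $0\in\partial\Omega$ and take $u(x)=|x|$, so that $f=0$. Let $v_r$ solve $Mv_r=0$ with boundary values $\max\{|x|,r\}$. Then $\|v_r-g\|_{L^2(\partial\Omega)}\le Cr^{(n+1)/2}$. There are $\rho>0$, $0<\kappa\le1/2$ and an open set of unit vectors $e$ for which
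$$\{x:0<|x|\le\rho,\ e\cdot x\ge(1-\kappa)|x|\}\subset\Omega.$$
For such $e$ and $r\le\rho$, put $\ell(x)=(1-2\kappa r/\rho)\,e\cdot x+\kappa r$.

Let $y\in\partial\Omega$. If $e\cdot y\le(1-\kappa)|y|$, then $\ell(y)\le(1-\kappa)|y|+\kappa r\le v_r(y)$. Otherwise $|y|>\rho$, so $e\cdot y\ge\rho/2$ and $\ell(y)\le|y|\le v_r(y)$. By Theorem 2.1(iii), $v_r\ge\ell$ in $\Omega$. Hence $v_r-u\ge\kappa r/2$ at the points $se$ with $0<s<\rho/4$, and these points fill a fixed open set. ∎

## 6. Convergence with a modified loss function

We return to an arbitrary bounded convex domain. Fix a constant $G\ge\max g$. At stage $k$, draw $N_k$ interior points and $K_k$ boundary points independently and uniformly. Let $E_k$ be the corresponding loss (2.2), and put
$$J_k(v)=E_k(v)+\frac{\varepsilon_k}{N_k}\sum_{j=1}^{N_k}|v(x_j)-G|^2 .$$

The number of interior points must be large compared with the size of the network. To quantify this, let $V_k$ be the Vapnik-Chervonenkis dimension of the family of sets
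$$\{(x,s)\in\mathbb R^{n+1}:s-\det D^2v(x)>t\},\qquad v\in\mathcal I_k,\ t\in\mathbb R .$$
This family is definable in the real exponential field, which is o-minimal [Wi]. Hence $V_k$ is finite [vdD, Chapter 5]. It depends only on $k$ and $n$.

By Proposition 2.4 we can fix $v_k^*\in\mathcal I_k$ such that $v_k^*\to u$ uniformly and $\mathcal E(v_k^*)\to0$. These networks only serve to specify how slowly $\varepsilon_k$ must decrease.

**Theorem 6.1.** *Suppose that $N_k,K_k\to\infty$ and*
$$\frac{V_k\log N_k}{N_k}\to0,\qquad0<\varepsilon_k\to0,\qquad\frac{\mathcal E(v_k^*)}{\varepsilon_k}\to0 .$$
*Let $v_k\in\mathcal I_k$ depend measurably on the sample and satisfy $J_k(v_k)\le\inf_{\mathcal I_k}J_k+o(\varepsilon_k)$. Then $\max_Q|v_k-u|\to0$ in probability for every compact $Q\subset\Omega$.*

*Proof.* Let $\mu,\nu$ be the uniform probability measures on $\Omega$ and $\partial\Omega$, and let $\mu_k,\nu_k$ be the empirical measures.

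We use the relative deviation inequality of Vapnik and Chervonenkis [BBL, Theorem 5.1]. It states that for $N$ independent samples from a law $P$, with probability at least $1-\theta$, all sets $A$ in a family of dimension $V$ satisfy
$$P(A)-P_N(A)\le2\sqrt{\beta P(A)},\qquad\beta=\frac{V\log(2N+1)+\log(4/\theta)}N .$$
This implies $P(A)\le2P_N(A)+4\beta$. Apply it to the points $(x_j,f(x_j))$ with $\theta=1/N_k$, so that $\beta=\beta_k\to0$. Integrate over the levels $0<t<T$, and use $f_v\ge0$ for the levels $t\ge T$. With probability at least $1-1/N_k$ we obtain
$$\int(f-f_v)_+\,d\mu\le2E_k(v)^{1/2}+4T\beta_k+\int(f-T)_+\,d\mu\tag{6.1}$$
for all $v\in\mathcal I_k$ and all $T>0$.

It suffices to show that every subsequence has a further subsequence along which $v_k\to u$ almost surely. The expectation of $E_k(v_k^*)$ is $\mathcal E(v_k^*)$. After passing to a subsequence we may therefore assume that, almost surely, $E_k(v_k^*)=o(\varepsilon_k)$, that $\mu_k\to\mu$ and $\nu_k\to\nu$ weakly, and that (6.1) holds for all large $k$. Fix such an outcome.

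Comparing $v_k$ with $v_k^*$ gives
$$\frac{E_k(v_k)}{\varepsilon_k}+\int(G-v_k)^2d\mu_k\le\int(G-u)^2d\mu+o(1).\tag{6.2}$$
In particular $E_k(v_k)\to0$. Letting first $k\to\infty$ and then $T\to\infty$ in (6.1), we find that $\|(f-f_{v_k})_+\|_{L^1(\Omega)}\to0$.

Fix $r>0$. Covering $\partial\Omega$ by finitely many balls of radius $r/2$ and using weak convergence, we get $\nu_k(B(y,r))\ge m(r)>0$ for all $y\in\partial\Omega$ and all large $k$. Lemma 4.1, applied with the measure $\nu_k$, now shows that $v_k$ satisfies (4.1).

The convex functions $v_k$ are thus locally bounded above. If a subsequence tended to $-\infty$ at one point, it would do so uniformly near that point, contradicting (6.2). So the sequence is precompact for locally uniform convergence. By (4.1) and (6.2), any limit $w$ satisfies
$$w\le u\le G,\qquad\int(G-w)^2d\mu\le\int(G-u)^2d\mu .$$
These inequalities force $w=u$. ∎

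Example 3.2 shows that the added term is needed even on a square. Without it, a network can minimize the sampled loss to within any positive tolerance and still be far from $u$.

## 7. Summary and conclusions

We have shown that the mean-square loss determines the solution of the Dirichlet problem precisely on polytopes. There it bounds the mean error at the optimal linear rate for smooth uniformly convex solutions, and the interior maximum error at a sharp Hölder rate for Lipschitz solutions. On all other convex domains it controls the error only from above, and we have described every limit that can occur. The control from above survives random sampling without any restriction on the weights. For this reason a weak upward penalty is enough to restore convergence.

Our results concern the loss and its approximate minimizers. We do not claim that BFGS or Adam will find the false limits, and the computations on curved domains in [NV] did not. Nor do we prove that these algorithms reach the tolerance required in Theorem 6.1. Understanding the training dynamics, and obtaining a rate in that theorem, are natural next problems.

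## Appendix A. Comparison results for the Monge-Ampère equation

*Proof of Lemma 2.2.* Let $z\le0$ solve $Mz=(f_w-f_v)_+\,dx$ with zero boundary values on $\partial\Omega$. Then $M(v+z)\ge Mw$. For $\eta>0$, the open set $\{x\in U:v+z>w+h+\eta\}$ is compactly contained in $U$, and so it is empty by Theorem 2.1(i). Thus $v-w\le h-z$ in $U$, and Theorem 2.1(iii) bounds $-z$. ∎

*Proof of Lemma 2.3.* Let $w_1,w_2$ be the two solutions, and assume that $0\in\Omega$. For $t<1$ the function $v(x)=w_1(tx)$ is continuous on $\bar\Omega$. Its density $t^{2n}f(tx)$ tends to $f$ in $L^1(\Omega)$ as $t\uparrow1$. For $y\in\partial\Omega$, convexity gives
$$\limsup_{x\to y}(v-w_2)(x)=w_1(ty)-w_1(y)\le(1-t)\operatorname{osc}w_1 .$$
Apply Lemma 2.2 with $U=\Omega$ and let $t\uparrow1$ to get $w_1\le w_2$. The reverse inequality follows by symmetry. ∎

## Appendix B. Approximation by input convex networks

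Uniform approximation by input convex networks and by log-sum-exp functions is known [CSZ, CGP], and rates in $W^{1,p}$ are given in [PK]. We also need the determinant to converge. The second step below is a real version of Tian's approximation of Kähler potentials [Ti].

*Proof of Proposition 2.4.* We first reduce to smooth functions. Assume that $0\in\Omega$. Replacing $w$ by $w(t\,\cdot)$ with $t$ close to $1$, we may suppose that $w$ is defined near the closure of a smooth uniformly convex domain $\Omega'\Supset\Omega$.

Approximate $f_w$ in $L^2(\Omega')$ by positive functions in $C^\infty(\bar\Omega')$, and approximate $w|_{\partial\Omega'}$ uniformly by smooth functions. For such data the convex solution of the Dirichlet problem belongs to $C^\infty(\bar\Omega')$ [CNS]. By Lemma 2.2 these solutions tend to $w$ uniformly. It therefore suffices to approximate, in $C^2(\bar\Omega)$, a function $\phi\in C^\infty(\bar\Omega')$ with $D^2\phi>0$.

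Let $T_y(x)=\phi(y)+\nabla\phi(y)\cdot(x-y)$ and
$$\phi_\tau(x)=\tau\log\int_{\Omega'}e^{T_y(x)/\tau}\,dy .$$
Since $\phi(x)-T_y(x)$ is comparable to $|x-y|^2$, we have $\phi_\tau=\phi+O(\tau|\log\tau|)$ on $\bar\Omega$.

The matrix $D^2\phi_\tau(x)$ is the covariance of $\tau^{-1/2}(\nabla\phi(y)-\nabla\phi(x))$ under the probability density proportional to $e^{(T_y(x)-\phi(x))/\tau}$. Substitute $y=x+\sqrt\tau\,\xi$ and write $H=D^2\phi(x)$. The vector tends to $H\xi$ and is bounded by a multiple of $|\xi|$. The weight tends to $e^{-H\xi\cdot\xi/2}$ and is bounded by a fixed Gaussian. Hence $D^2\phi_\tau\to HH^{-1}H=H$, uniformly on $\bar\Omega$.

For fixed $\tau$, Riemann sums approximate $\phi_\tau$ in $C^2(\bar\Omega)$ by functions $\tau\log\sum_{i=1}^me^{\ell_i}$ with $\ell_i$ affine. These functions are networks. Indeed, if $z_1=S(\ell_1-\ell_2)$ and $z_{j+1}=S(z_j+\ell_{j+1}-\ell_{j+2})$, then by induction
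$$\log\sum_{i=1}^me^{\ell_i}=z_{m-1}+\ell_m.\tag{B.1}$$
This completes the proof. ∎

## References

[AXK] B. Amos, L. Xu, J. Z. Kolter: *Input convex neural networks*, PMLR 70, 146–155, 2017.

[BSS] F. Bonsante, A. Seppi, P. Smillie: *Entire surfaces of constant curvature in Minkowski 3-space*, Math. Ann. 374, 2019.

[BBL] S. Boucheron, O. Bousquet, G. Lugosi: *Theory of classification: a survey of some recent advances*, ESAIM Probab. Stat. 9, 2005.

[CNS] L. Caffarelli, L. Nirenberg, J. Spruck: *The Dirichlet problem for nonlinear second-order elliptic equations I. Monge-Ampère equation*, Comm. Pure Appl. Math. 37, 1984.

[CGP] G. Calafiore, S. Gaubert, C. Possieri: *Log-sum-exp neural networks and posynomial models for convex and log-log-convex data*, IEEE Trans. Neural Netw. Learn. Syst. 31, 2020.

[CSZ] Y. Chen, Y. Shi, B. Zhang: *Optimal control via neural networks: a convex approach*, ICLR, 2019.

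[CGLWZ] G. Cui, C. Gu, N. Q. Le, L. Wang, B. Zhou: *Global Hölder estimates for linearized Monge-Ampère equations in divergence form with applications to dual semigeostrophic equations and periodic homogenization*, arXiv:2610.02071.

[vdD] L. van den Dries: *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[ETO] C. Esteve-Yagüe, R. Tsai, S. Osher: *When does least-squares residual minimization solve a differential equation?*, arXiv:2609.35716.

[F] A. Figalli: *The Monge-Ampère Equation and Its Applications*, EMS, 2017.

[GT] D. Gallistl, N. T. Tran: *Stability and guaranteed error control of approximations to the Monge-Ampère equation*, arXiv:2301.06805.

[Ha] D. Hartenstine: *The Dirichlet problem for the Monge-Ampère equation in convex (but not strictly convex) domains*, Electron. J. Differential Equations 2006, no. 138.

[JS] M. Jensen, I. Smears: *On the notion of boundary conditions in comparison principles for viscosity solutions*, hal-01493586.

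[JTX] T. Jin, X. Tu, J. Xiong: *Extremal Alexandrov estimates: singularities, obstacles, and stability*, arXiv:2602.06468.

[Li] P.-L. Lions: *Two remarks on Monge-Ampère equations*, Ann. Mat. Pura Appl. 142, 1985.

[MV] M. Marcus, L. Véron: *Nonlinear Second Order Elliptic Equations Involving Measures*, De Gruyter, 2014.

[MFDL] A. Mukherjee, M. Fitzsimmons, D. C. Del Rey Fernández, J. Liu: *Rigorous error certification for neural PDE solvers: from empirical residuals to solution guarantees*, arXiv:2603.19165.

[NV] K. Nyström, M. Vestberg: *Solving the Dirichlet problem for the Monge-Ampère equation using neural networks*, arXiv:2110.03310.

[PK] Y. Park, Y. Kim: *Structure-preserving neural approximation of convex, semiconvex, and quasiconvex functions*, arXiv:2611.24325.

[Ro] R. T. Rockafellar: *Convex Analysis*, Princeton University Press, 1970.

[Sc] R. Schneider: *Convex Bodies: The Brunn-Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.

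[St] E. M. Stein: *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.

[Ti] G. Tian: *On a set of polarized Kähler metrics on algebraic manifolds*, J. Differential Geom. 32, 1990.

[VLN] E. Vázquez, Y. Lu, T. Nowicki: *Convex equilibrium potentials for Monge-Ampère: curvature bounds and a posteriori evaluation*, arXiv:2610.31386.

[Wi] A. J. Wilkie: *Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function*, J. Amer. Math. Soc. 9, 1996.
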